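\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumpt}{Assumption}[section]
\newtheorem{setting}{Setting}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=(\alph*),itemsep=1pt}
\allowdisplaybreaks

\title{Stochastic Gradient Descent in Non-Convex Problems:\\
The Sharp Step-Size Threshold without Coercivity or Sard's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Gradient Descent (SGD) drives the gradient of a smooth, lower bounded loss to zero under the Robbins--Monro conditions. Known results for slower schedules, such as $\epsilon_t=1/\sqrt t$, add global hypotheses on the landscape, typically coercivity, a bound on near-critical values, and Sard's condition. We show that higher-order smoothness can replace all of these. Suppose that the loss is also H\"older smooth of order $k>2$, that $\sum_t\epsilon_t=\infty$, and that $\sum_t\epsilon_t^p<\infty$ with $2<p<3-2/k$. Under a local moment condition, the loss values converge almost surely and the gradient tends to zero almost surely and in $L_2$, in every dimension. The exponent $3-2/k$ is sharp: for $\epsilon_t\asymp t^{-q}$ with $0<q\le1$ and bounded noise, convergence holds on the whole class if and only if $q>k/(3k-2)$. The main tool is an energy inequality for perturbed gradient flows that is uniform over all polynomials of a given degree. For every $p>2$, we also prove the theorems of Jin et al.\ (2025) without their $(2p-2)$-th moment assumption.
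\end{abstract}

\section{Introduction}
The asymptotic theory of SGD goes back to Robbins and Monro \cite{RM}, whose step sizes satisfy $\sum_t\epsilon_t=\infty$ and $\sum_t\epsilon_t^2<\infty$. For such steps the shape of the loss is irrelevant. Bertsekas and Tsitsiklis \cite{BT} showed that a lower bound, a Lipschitz gradient and a variance condition make the loss values converge and the gradient vanish almost surely. Many common schedules, including $1/\sqrt t$, are not square summable. This paper determines how slowly the steps may decay when nothing is assumed about the loss beyond smoothness and a lower bound.

\paragraph{Related Works.}
The ODE method \cite{Ben} allows $\sum_t\epsilon_t^p<\infty$ with $p>2$. It uses noise moments of order $2p-2$, bounded iterates, and a set of critical values with empty interior (Sard's condition). Mertikopoulos et al.\ \cite{MHKC} proved boundedness of the iterates for coercive Lipschitz losses whose gradient stays away from zero at infinity.

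The closest work is that of Jin et al.\ \cite{Jin}, who removed Lipschitz continuity of the loss, localized the moment conditions, and added $L_2$ convergence. They still assume coercivity, an upper bound on the loss where the gradient is small, and $d$ derivatives in dimension $d$, the last in order to apply Sard's theorem. Their gradient results also use a moment of order $2p-2$.

Subsequently, Nguyen et al.\ \cite{NNNM} showed that $p$ moments suffice for stochastic approximation with a global negative drift or a non-expansive operator. They mention the non-convex setting as a possible extension. Wu \cite{Wu} proved almost sure stationarity of non-convex SGD under distance-dependent variance, with square summable steps. We know of no earlier theorem giving almost sure gradient convergence beyond square summability from smoothness and a lower bound alone.

\paragraph{Our Contributions.}
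\mbox{}

\textbf{1.} For losses that are smooth of order $k>2$, we prove almost sure and $L_2$ convergence whenever $p<3-2/k$ (Theorems \ref{T1}--\ref{T3}). We assume no coercivity, no boundedness of the iterates, and nothing about critical points. In particular, a H\"older continuous Hessian is enough smoothness for $\epsilon_t=1/\sqrt t$ in any dimension.

\textbf{2.} We show that $3-2/k$ cannot be increased, even for a coercive function of one variable with bounded noise (Theorem \ref{T4}). For power-law steps this gives the exact range of convergence.

\textbf{3.} For all $p>2$, we obtain the same conclusions under landscape hypotheses weaker than those of \cite{Jin}, with only $p$ local moments. This contains the three theorems of \cite{Jin} and shows that their Assumption 3.2(d) is unnecessary.

Several ideas come from elsewhere. Replacing a smooth function by Taylor polynomials at a suitable scale is Yomdin's approach to Sard's theorem \cite{Yom}. Lifting tangent vectors to Lipschitz fields is the idea behind Mostowski's stratifications \cite{Mos}, which have been applied to subgradient methods for a fixed definable function \cite{LS,CS}. We need uniformity over all polynomials, and obtain it from the selection theorem of Fefferman and Shvartsman \cite{FS}. We also use Young's estimate for Riemann sums \cite{You}. The counterexample is a discrete version of transport by state-dependent diffusion \cite{But,Lan}. Contribution 3 uses the gaps between critical values, as \cite{Ben,Jin} do.

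\section{Preliminaries}
\textbf{Problem Formulation:} To minimize $f:\R^d\to\R$, SGD starts from a deterministic $\theta_1$ and iterates
\[
\theta_{t+1}=\theta_t-\epsilon_tg_t ,
\]
where the stochastic gradients $g_t$ are adapted to a filtration $\{\mathscr F_t\}$. We write $f_t=f(\theta_t)$, $\E_t=\E[\,\cdot\mid\mathscr F_{t-1}]$ and $\E[Y;A]=\E[Y\I_A]$. The letters $c,C$ denote positive deterministic constants that may change between occurrences but do not depend on time.

Let $k=m+\alpha$, with $m\ge2$ an integer and $0<\alpha\le1$. We call $f$ \emph{$k$-smooth} if $f\in C^m$ and $D^mf$ is globally $\alpha$-H\"older. Thus $3$-smooth means that the Hessian is Lipschitz. The closed set of \emph{generalized critical values} is
\[
\mathcal V=\{v\in\R:\ f(x_n)\to v\text{ and }\nabla f(x_n)\to0\text{ for some sequence }\{x_n\}\}.
\]
If $f$ is coercive and $C^1$, this is the ordinary set of critical values.

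\subsection{Step-size Conditions}
We use the same step sizes as \cite{Jin}. Table \ref{tab1} shows what our results give for power laws.

\begin{setting}\label{set}
The sequence $\{\epsilon_t\}$ is deterministic, positive and nonincreasing, with $\sum_t\epsilon_t=\infty$ and $\sum_t\epsilon_t^p<\infty$ for a given $p>2$.
\end{setting}

\begin{table}[ht]\centering
\begin{tabular}{lll}\toprule
Smoothness beyond a Lipschitz gradient & Range of $q$ & Reference\\\midrule
None & $(1/2,1]$ & \cite{BT}\\
Lipschitz Hessian & $(3/7,1]$ & this paper, exact\\
$k$-smooth, $k>2$ & $(k/(3k-2),1]$ & this paper, exact\\
$k$-smooth for every $k$ & $(1/3,1]$ & this paper, exact\\\bottomrule
\end{tabular}
\caption{Convergence for $\epsilon_t\asymp t^{-q}$, bounded noise, and every lower bounded loss in the class.}\label{tab1}
\end{table}

\section{Assumptions and Results}
\subsection{Assumptions}
The first two assumptions are in force throughout.

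\begin{assumpt}[Loss Function]\label{A1}
We have $f^*:=\inf f>-\infty$, and $\nabla f$ is $L$-Lipschitz.
\end{assumpt}

\begin{assumpt}[Stochastic Gradient]\label{A2}
For some $G$ and all $t$,
\[
\E_tg_t=\nabla f(\theta_t),\qquad \E_t\|g_t\|^2\le G(\|\nabla f(\theta_t)\|^2+1).
\]
\end{assumpt}

In addition we need just \emph{one} of the next two. The first is the main subject of the paper.

\begin{assumpt}[Smoothness Alternative]\label{AS}\mbox{}
\begin{enumerate}
\item The loss is $k$-smooth for some $k$ with $p<3-2/k$.
\item For some $\eta,M_0>0$ and all $t$, $\E_t\|g_t\|^{2p-2}\le M_0$ on $\{\|\nabla f(\theta_t)\|<\eta\}$.
\end{enumerate}
\end{assumpt}

\begin{assumpt}[Critical-value Alternative]\label{AV}\mbox{}
\begin{enumerate}
\item The set $\mathcal V$ has empty interior.
\item There is a level $D>f^*$ with $D\notin\mathcal V$ and $\inf_{\{f\ge D\}}\|\nabla f\|>0$.
\item For some $M_0$ and all $t$, $\E_t\|g_t\|^p\le M_0$ on $\{f_t<D\}$.
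\end{enumerate}
\end{assumpt}

The moment order in Assumption \ref{AS} is always below four. As an example, let $f$ be a finite average of terms $\ell_i(\ip\theta{x_i})$, with $\ell_i$ a logistic, Cauchy or squared-sigmoid loss, and sample one term per step. All derivatives of positive order are bounded, so every $p\in(2,3)$ is covered, although $f$ need not be coercive.

The hypotheses of \cite{Jin}, with their Assumption 3.2(d) deleted, imply Assumption \ref{AV}. Indeed, coercivity identifies $\mathcal V$ with the set of critical values, which is null by Sard's theorem as used there. Items (b) and (c) hold with $D=f^*+D_\eta$ in their notation. Table \ref{tab2} compares the hypotheses.

\begin{table}[ht]\centering\small
\begin{tabular}{lccc}\toprule
& Jin et al.\ \cite{Jin} & Assumption \ref{AV} & Assumption \ref{AS}\\\midrule
Coercivity & required & no & no\\
Bound on near-critical values & required & required & no\\
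Sard's condition & from $d$ derivatives & for $\mathcal V$ & no\\
Extra smoothness & order $d$ & none & uniform, order $k>2$\\
Local moment order & $2p-2$ & $p$ & $2p-2$\\
Range of $p$ & $(2,\infty)$ & $(2,\infty)$ & $(2,3-2/k)$\\\bottomrule
\end{tabular}
\caption{Hypotheses for gradient convergence.}\label{tab2}
\end{table}

\subsection{Main Theorems}
We treat the loss values first, then deduce convergence of the gradient, and finally prove sharpness. In the convergence proofs we normalize $f^*=0$. By induction, Assumptions \ref{A1} and \ref{A2} make each $\theta_t$ and $g_t$ square integrable and each $f_t$ integrable. With Lemma \ref{basic} they also give
\begin{equation}\label{descent}
\E_tf_{t+1}\le f_t-\epsilon_t\|\nabla f(\theta_t)\|^2+\tfrac12LG\epsilon_t^2(\|\nabla f(\theta_t)\|^2+1).
\end{equation}

\subsection{Convergence of the Loss Function Value}
\begin{thm}\label{T1}
Suppose that Setting \ref{set} and Assumptions \ref{A1} and \ref{A2} hold, together with either Assumption \ref{AS} or Assumption \ref{AV}. Then $f(\theta_t)$ converges almost surely to a finite limit, and $\E\sup_tf(\theta_t)<\infty$.
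\end{thm}

The proof rests on two deterministic lemmas, proved in Appendix \ref{appB}. For a Lipschitz path $X:[0,S]\to\R^d$ and a $C^1$ function $F$, define the \emph{defect} and its H\"older seminorm by
\[
M^F(u)=X(u)+\int_0^u\nabla F(X(s))\,ds,\qquad
[M]_\beta=\sup_{s<u}\frac{\|M(u)-M(s)\|}{(u-s)^\beta}.
\]
The defect is constant exactly when $X$ follows the gradient flow of $F$.

\begin{lem}[Uniform energy inequality]\label{energy}
Let $\frac12<\beta<1$. There is $C=C(d,m,\beta)$ such that, for every polynomial $P$ on $\R^d$ of degree at most $m$ and every Lipschitz path $X:[0,S]\to\R^d$,
\[
P(X(S))-P(X(0))+\frac{\|X(S)-X(0)\|^2}{2S}\le C\,[M^P]_\beta^2\,S^{2\beta-1}.
\]
\end{lem}

The constant does not depend on the coefficients of $P$. The lemma can therefore be applied to rescaled Taylor polynomials of $f$, with the following result.

\begin{lem}[Rate of climb]\label{climb}
Let $f$ be $k$-smooth, $\frac12<\beta<1$ and $B>0$. There is $C$ with the following property. If $h>0$, $T=h^{2-k}$, and a Lipschitz path $X:[0,S]\to\R^d$ satisfies
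\[
\|M^f(u)-M^f(s)\|\le Bh\Big(\frac{u-s}T\Big)^\beta\qquad\text{whenever }0\le u-s\le T,
\]
then $f(X(S))-f(X(0))\le C(h^k+h^{2k-2}S)$.
\end{lem}

Informally, SGD with steps of size $\epsilon$ meets this hypothesis when $h^k$ is slightly larger than $\epsilon$. It then climbs by at most about $\epsilon h^{2k-2}\approx\epsilon^{3-2/k}$ per step, which explains the threshold.

\begin{proof}[Proof of Theorem \ref{T1}]
Phases I--III use Assumption \ref{AS}. Phase IV uses Assumption \ref{AV}.

\medskip\noindent\textbf{Phase I:} (Blocks and scales)

Choose $t_1$ with $\epsilon_{t_1}\le1$. Let $t_{j+1}$ be the first index for which $\ell_j:=\sum_{t_j\le t<t_{j+1}}\epsilon_t\ge1$, so that $\ell_j\in[1,2]$. Let $\Phi_u$ be the flow of $-\nabla f$. Put $x_j=\theta_{t_j}$ and $\Gamma_j=\|\nabla f(x_j)\|$. On block $j$, that is, for $t_j\le t\le t_{j+1}$, define
\[
w_t=\theta_t-\Phi_{\epsilon_{t_j}+\dots+\epsilon_{t-1}}(x_j),\qquad W_j=\max_t\|w_t\|,\qquad\zeta_j=w_{t_{j+1}} .
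\]
Set $r=\min\{k-1,2\}$ and $\eta_0=\eta e^{-2L}/2$. The next lemma is proved in Appendix \ref{pblock}.

\begin{lem}\label{block}
Fix $\nu\in(0,\frac12)$. Let $\delta>0$ be sufficiently small and $\lambda=\delta^{1/2-\nu}$. With constants independent of $\delta$ and $j$, every block with $\epsilon_{t_j}\le\delta$ satisfies:
\begin{enumerate}
\item $f(x_{j+1})-f(x_j)\le-c\Gamma_j^2+CW_j^2$, and $|f_t-f(x_j)|\le C(\Gamma_j^2+W_j^2)$ on the block;
\item $\E_{t_j}W_j^2\le C\delta(1+\Gamma_j^2)$;
\item on $\{\Gamma_j\le\eta_0\}$, $\ \|\E_{t_j}\zeta_j\|\le C\delta^{r/2}$ and $\E_{t_j}[W_j^2;W_j>\lambda]\le C\delta^{p-1+2\nu(p-2)}$.
\end{enumerate}
\end{lem}

Since $\epsilon_{t_{j+1}}^{p-1}\le\sum_{t_j\le t<t_{j+1}}\epsilon_t^p$, monotonicity gives $\epsilon_{t_j}^{p-1}\le C_0/j$ for some $C_0$. \emph{Epoch $n$} consists of the blocks $2^n\le j<2^{n+1}$. Its steps are at most $\delta=(C_02^{-n})^{1/(p-1)}$, and it has $C_0\delta^{1-p}$ blocks. For $\mu>0$ put
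\[
h=\delta^{\frac{p-1+\mu}{2k-2}},\qquad T=h^{2-k},\qquad\lambda=h^{k/2}\delta^\mu=\delta^{1/2-\nu},\qquad
\nu=\frac12-\mu-\frac{k(p-1+\mu)}{4(k-1)}.
\]
The condition $p<3-2/k$ says exactly that $\nu>0$ at $\mu=0$. We can thus fix $\mu\in(0,p-2]$ with $2\nu(p-2)\ge3\mu$. From now on $n$ is large. Since $T$ is a fixed negative power of $\delta$, we can also fix $\beta\in(\frac12,1)$ with $T^{\beta-1/2}\le\delta^{-\mu/2}$. Using $kr/2\ge k-1$, we get
\begin{equation}\label{scales}
\delta^{r/2}\le\lambda^r\le h^{k-1},\qquad
\delta^{p-1}/\lambda\le\delta^{p-3/2}\le h^{k-1},\qquad
\lambda\delta^{-\mu/2}\le hT^{-\beta}.
\end{equation}
Call block $j$ \emph{steep} if $\Gamma_j>\eta_0$. Otherwise call it \emph{calm} if $W_j\le\lambda$ and \emph{noisy} if $W_j>\lambda$.

\medskip\noindent\textbf{Phase II:} (Runs of calm blocks)

Join $x_j$ to $x_{j+1}$ by $X(u)=\Phi_u(x_j)+(u/\ell_j)\zeta_j$ for $0\le u\le\ell_j$, and concatenate these paths. The derivative of the defect $M^f$ is $\zeta_j/\ell_j+\nabla f(X(u))-\nabla f(\Phi_u(x_j))$. On a calm block its norm is at most $C\lambda$. By Lemma \ref{basic}, its integral over a calm block is $H_j\zeta_j+O(\lambda^r)$, where
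\[
H_j=\mathrm{Id}+\int_0^{\ell_j}\frac u{\ell_j}\nabla^2f(\Phi_u(x_j))\,du
\]
is bounded and $\mathscr F_{t_j-1}$-measurable. Lemma \ref{block}(c) and \eqref{scales} give
\[
\|\E_{t_j}[\zeta_j;j\text{ calm}]\|\le C\delta^{r/2}+C\delta^{p-1}/\lambda\le Ch^{k-1}.
\]
Hence the increment of $M^f$ over a calm block is $Z_j+O(h^{k-1})$, where
\[
Z_j=H_j\big(\zeta_j\I_{j\text{ calm}}-\E_{t_j}[\zeta_j;j\text{ calm}]\big).
\]
The $Z_j$ are defined for all blocks and are martingale differences bounded by $C\lambda$.

Let $\mathcal E_n$ be the event that $\|\sum_{j\in J}Z_j\|\le\lambda\delta^{-\mu/2}|J|^{1/2}$ for every interval $J$ of indices in epoch $n$. The Azuma--Hoeffding inequality in each coordinate and a union bound give
\begin{equation}\label{azuma}
\Pro(\mathcal E_n^c)\le2d\,4^n\exp(-c\delta^{-\mu}).
\end{equation}
On $\mathcal E_n$, consider a time window of length $v\le T$ inside a run of consecutive calm blocks. If $v\le1$, then $M^f$ changes by at most $C\lambda v$ over the window. If $v>1$, the window consists of at most $v$ whole blocks and two partial ones, so the change is at most $C\lambda\delta^{-\mu/2}\sqrt v+Ch^{k-1}v$. By \eqref{scales} and $h^{k-1}=h/T$, both bounds are at most $Ch(v/T)^\beta$. Lemma \ref{climb} therefore gives, on $\mathcal E_n$,
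\begin{equation}\label{run}
f(x_{i'})-f(x_i)\le Ch^k+Ch^{2k-2}(i'-i)\quad\text{if blocks $i,\dots,i'-1$ of epoch $n$ are calm.}
\end{equation}

\noindent\textbf{Phase III:} (Summing over epochs)

With sums taken over epoch $n$, define
\[
A_n=\sum_{j\text{ steep}}\Gamma_j^2,\qquad
R_n=h^k+\delta^\mu+\delta^{-2\mu}\sum_{j\text{ noisy}}W_j^2+\sum_{j\text{ steep}}W_j^2+2^n\I_{\mathcal E_n^c}.
\]
We claim that for $2^n\le i\le i'\le2^{n+1}$,
\begin{equation}\label{epoch}
f(x_{i'})-f(x_i)\le-c\sum_{i\le j<i',\ j\text{ steep}}\Gamma_j^2+CR_n .
\end{equation}
On $\mathcal E_n^c$ this follows by summing Lemma \ref{block}(a). On $\mathcal E_n$, apply \eqref{run} to each maximal calm run in $[i,i')$ and Lemma \ref{block}(a) to the other blocks. The terms proportional to the lengths of the runs total at most $Ch^{2k-2}2^n\le C\delta^\mu$. For each run but the first, charge its term $Ch^k$ to the preceding block. If that block is noisy, then $h^k=\delta^{-2\mu}\lambda^2\le\delta^{-2\mu}W_j^2$. If it is steep, half of its term $-c\Gamma_j^2$ absorbs the charge for large $n$. This proves \eqref{epoch}.

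Lemma \ref{block}(b),(c), the choice of $\mu$, and \eqref{azuma} give
\[
\E R_n\le C(h^k+\delta^\mu)+C\delta\,\E A_n .
\]
Take expectations in \eqref{epoch} for the whole epoch and absorb the term $C\delta\,\E A_n$. This yields
\[
c\,\E A_n\le\E f(x_{2^n})-\E f(x_{2^{n+1}})+C(h^k+\delta^\mu).
\]
The last term decays geometrically in $n$, and $f\ge0$. Hence $\sum_n\E A_n<\infty$, and then $\sum_n\E R_n<\infty$.

By \eqref{epoch}, $f(x_{i'})\le f(x_i)+C\sum_{n'\ge n}R_{n'}$ whenever $2^n\le i\le i'$. So $\sup_jf(x_j)$ is integrable and $\limsup_jf(x_j)\le\liminf_jf(x_j)$ almost surely. Also $W_j^2\le R_n$ throughout epoch $n$, so $W_j\to0$ almost surely and $\sup_jW_j^2$ is integrable. The first inequality of Lemma \ref{block}(a) now gives $\Gamma_j\to0$. The second, together with $\Gamma_j^2\le2Lf(x_j)$, transfers both conclusions from $f(x_j)$ to $f_t$.

\medskip\noindent\textbf{Phase IV:} (The critical-value alternative)

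Let $0<a<b\le D$ with $[a,b]\cap\mathcal V=\emptyset$. Then $\|\nabla f\|\ge\gamma$ on $f^{-1}([a,b])$ for some $\gamma>0$. For $u\ge0$ put
\[
\phi(u)=\min\{(u-a)_+^p,\ c_0u\},\qquad c_0=(b-a)^p/b.
\]
The minimum is the first entry for $u\le b$ and the second for $u\ge b$. On $\{f_t<b\}$ the gradient is bounded, and with $y=(f_t-a)_+$ we have
\[
\phi(f_{t+1})\le y^p-py^{p-1}\epsilon_t\ip{\nabla f(\theta_t)}{g_t}+C\big(y^{p-2}\epsilon_t^2\|g_t\|^2+\epsilon_t^p\|g_t\|^p\big).
\]
For $\epsilon_t\|g_t\|\le1$ this follows from Taylor's formula for $(u-a)_+^p$ and Lemma \ref{basic}. For $\epsilon_t\|g_t\|>1$ the last term dominates both the linear term and $c_0f_{t+1}$. Consequently, on $\{f_t<b\}$,
\begin{equation}\label{gap}
\E_t\phi(f_{t+1})-\phi(f_t)\le-p\gamma^2y^{p-1}\epsilon_t+Cy^{p-2}\epsilon_t^2+C\epsilon_t^p\le C\epsilon_t^p ,
\end{equation}
because the first two terms have a positive sum only when $y\le C\epsilon_t$.

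It follows that $\min\{\phi(f_t),\phi(b)\}$ has conditional drift at most $C\epsilon_t^p$ everywhere, so it converges almost surely (Lemma \ref{mart}). Thus, almost surely, no such interval $[a,b]$ with rational endpoints lies strictly between $\liminf f_t$ and $\limsup f_t$.

Now take $b=D$ and $a$ close to $D$. On $\{f_t\ge D\}$, for large $t$, \eqref{descent} gives
\[
\E_t\phi(f_{t+1})\le c_0\E_tf_{t+1}\le\phi(f_t)-\tfrac12c_0\epsilon_t\|\nabla f(\theta_t)\|^2.
\]
With \eqref{gap}, this shows that $\phi(f_t)$ has a finite limit almost surely and that
\begin{equation}\label{high}
\sum_t\epsilon_t\,\E[\|\nabla f(\theta_t)\|^2;f_t\ge D]<\infty .
\end{equation}
If the limit is positive, $f_t$ converges because $\phi:[a,\infty)\to[0,\infty)$ is a homeomorphism. If it is zero, then $\limsup f_t<D$, and $f_t$ converges by the previous paragraph because $\mathcal V$ is nowhere dense.

Finally, let $\Delta_t=|f_{t+1}-f_t|$. The increment of $(f_t-D-1)_+$ is at most $\Delta_t\I_{f_t\ge D}+(\Delta_t-1)_+\I_{f_t<D}$. On $\{f_t\ge D\}$ we have $\E_t\Delta_t\le C\epsilon_t\|\nabla f(\theta_t)\|^2$. On $\{f_t<D\}$ we have $(\Delta_t-1)_+\le C\epsilon_t^p\|g_t\|^p$. Summing expectations and using \eqref{high} gives $\E\sup_tf_t<\infty$.
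\end{proof}

\subsection{Asymptotic Convergence of the Gradient Norm}
The passage from loss values to gradients uses only Assumptions \ref{A1} and \ref{A2}. This is why the additional moment condition of \cite{Jin} can be dropped.

\subsubsection{Asymptotic Almost Sure Convergence}
\begin{thm}\label{T2}
Under the hypotheses of Theorem \ref{T1}, $\|\nabla f(\theta_t)\|\to0$ almost surely. In particular, $\lim_tf(\theta_t)\in\mathcal V$ and every limit point of $\{\theta_t\}$ is critical.
\end{thm}
\begin{proof}
For large $t$, let $t'$ be the first index with $\sum_{t\le s<t'}\epsilon_s\ge1$. Put $A=\sum_{t\le s<t'}\epsilon_s\E_t\|\nabla f(\theta_s)\|^2$. Summing \eqref{descent} gives $A\le2\E_t[f_t-f_{t'}]+C\epsilon_t$.

Split $\theta_s-\theta_t$ into its drift and martingale parts. Cauchy--Schwarz for the first and orthogonality for the second give $\E_t\|\theta_s-\theta_t\|^2\le C(A+\epsilon_t)$ for $t\le s<t'$. Average the inequality
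\[
\|\nabla f(\theta_t)\|^2\le2\E_t\|\nabla f(\theta_s)\|^2+2L^2\E_t\|\theta_s-\theta_t\|^2
\]
with weights $\epsilon_s$ to obtain
\[
\|\nabla f(\theta_t)\|^2\le C\big(\E_t|f_t-f_{t'}|+\epsilon_t\big).
\]
By Theorem \ref{T1}, $O_N=\sup_{s,s'\ge N}|f_s-f_{s'}|$ is integrable and tends to zero almost surely. For fixed $N$, martingale convergence gives $\E_tO_N\to O_N$ almost surely. Thus $\limsup_t\|\nabla f(\theta_t)\|^2\le CO_N$ for every $N$.
\end{proof}

\subsubsection{Asymptotic $L_2$ Convergence}
\begin{thm}\label{T3}
Under the hypotheses of Theorem \ref{T1}, $\ \lim_{t\to\infty}\E\sup_{s\ge t}\|\nabla f(\theta_s)\|^2=0$.
\end{thm}
\begin{proof}
The supremum tends to zero almost surely by Theorem \ref{T2}. It is dominated by $2L\sup_sf_s$, which is integrable by Theorem \ref{T1}.
\end{proof}

\subsection{Sharpness of the Step-size Condition}
\begin{thm}\label{T4}
Let $k>2$ and $0<q\le k/(3k-2)$. There are a coercive $k$-smooth function $f\in C^\infty(\R)$ with $f',f''$ bounded, and a bounded smooth function $\sigma$, with the following property. Run SGD from time $t_0$ with
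\[
\theta_{t_0}=t_0^{(1-q)/2},\qquad\epsilon_t=t^{-q},\qquad g_t=f'(\theta_t)+\sigma(\theta_t)\xi_t,
\]
where the $\xi_t$ are independent uniform signs. Then, with probability tending to one as $t_0\to\infty$,
\[
f(\theta_t)\to+\infty\qquad\text{and}\qquad\limsup_{t\to\infty}|f'(\theta_t)|=1.
\]
If $q\le1/3$, all derivatives of $f$ of positive order are bounded.
\end{thm}

For $q=k/(3k-2)$, these steps satisfy Setting \ref{set} for every $p>3-2/k$. Conversely, if $k/(3k-2)<q\le1$ and the noise is bounded, Theorems \ref{T1}--\ref{T3} apply with any $p$ strictly between $\max\{2,1/q\}$ and $3-2/k$. This gives the exact ranges in Table \ref{tab1}.

\begin{proof}
\textbf{Phase I:} (Construction)

Put $s=\max\{0,(3q-1)/(1-q)\}$ and $\gamma=(1-q)/2$. Since $q\le k/(3k-2)<1/2$,
\[
s(k-1)\le1,\qquad\gamma(1+s)\ge q,\qquad s(1-q)<q .
\]
Choose smooth $2\pi$-periodic functions $b$ and $\varsigma$ as follows. The function $b$ has positive mean $\bar b$ and equals $-1$ where $\cos\le3/4$. The function $\varsigma$ vanishes where $\cos\le1/2$ and equals $1$ where $\cos\ge3/4$. Let $\chi_0\ge0$ be smooth, supported in $[0,1]$, with maximum $1$. For $x\ge1$ set
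\[
f'(x)=\frac{b(x^{1+s})}x-\sum_{n\ge1}\chi_0(x-e^{n^2}),\qquad\sigma(x)=A\varsigma(x^{1+s}),\qquad A^2=100(1+3\max b).
\]
Extend both smoothly, with $f'=-1$ and $\sigma=0$ for $x\le0$. Then $f(x)=\bar b\log x+O(\sqrt{\log x})$ as $x\to+\infty$, so $f$ is coercive.

The $j$-th derivative of $b(x^{1+s})/x$ is $O(x^{js-1})$. Hence $f'$ and $f''$ are bounded, and so are all higher derivatives if $s=0$. With $k=m+\alpha$, the derivatives of $b(x^{1+s})/x$ of orders $m-1$ and $m$ are $O(x^{-\alpha s})$ and $O(x^{(1-\alpha)s})$. For $1\le x<y$, use the first bound if $y-x\ge x^{-s}$ and the second otherwise. This shows that the derivative of order $m-1$ is $\alpha$-H\"older. The sum of bumps has bounded derivatives of all orders, so $f$ is $k$-smooth.

\medskip\noindent\textbf{Phase II:} (Outward drift)

For $x\ge0$ let $V(x)=\int_0^xy(2+\sin y^{1+s})\,dy$, so that $x^2/2\le V(x)\le3x^2/2$. With $\varphi=x^{1+s}$,
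\[
V''(x)=2+\sin\varphi+(1+s)\varphi\cos\varphi .
\]
Let $t_0$ be large and suppose that $x=\theta_t\ge t^\gamma/5$. Then $\epsilon_tx^{1+s}\ge1/25$. Since $g_t$ is bounded, $x\le Ct^{1-q}$. Hence $\epsilon_tx^s=o(1)$, and one step changes $\varphi$ by $o(1)$, uniformly as $t_0\to\infty$. For $\Delta=V(\theta_{t+1})-V(\theta_t)$, Taylor's formula gives
\[
\E_t\Delta=-\epsilon_tf'(x)V'(x)+\tfrac12\epsilon_t^2\E_t[g_t^2V''(\tilde x)],
\]
with $\tilde x$ between $\theta_t$ and $\theta_{t+1}$. There are three cases.
\begin{itemize}
\item If $\cos\varphi\le1/2$, then $g_t=f'(x)\le-1/x$. The first term is at least $\epsilon_t|g_t|x\ge\epsilon_t$, and the second is $o(\epsilon_t|g_t|x)$.
\item If $1/2<\cos\varphi\le3/4$, the first term is at least $\epsilon_t$ and the second is nonnegative.
\item If $\cos\varphi>3/4$, the first term is at least $-3\epsilon_t\max b$. Since $V''(\tilde x)\ge x^{1+s}/2$ and $\E_tg_t^2\ge A^2$, the second is at least $\epsilon_tA^2/100$.
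\end{itemize}
In every case $\E_t\Delta\ge\epsilon_t/2$. Also $|\Delta|\le C\epsilon_tx$. Put $Y_t=\sqrt{V(\theta_t)}$. From $\sqrt{1+y}\ge1+y/2-y^2/2$ for $y\ge-1$, we obtain
\begin{equation}\label{drift}
\E_t[Y_{t+1}-Y_t]\ge\frac{\epsilon_t}{8Y_t},\qquad|Y_{t+1}-Y_t|\le C\epsilon_t .
\end{equation}

\noindent\textbf{Phase III:} (Escape)

Let $\tau$ be the first $t$ with $Y_t<t^\gamma/4$. The iterates stay positive up to time $\tau$, because the steps are small. For $t<\tau$ we have $\theta_t\ge t^\gamma/5$, so \eqref{drift} holds. Let $N_t$ be the martingale part of $Y_{t\wedge\tau}$, with $N_{t_0}=0$. By Lemma \ref{mart}, the event that $|N_t|\le t^\gamma/10$ for all $t$ has probability at least $1-C\sum_{t\ge t_0}t^{-1-q}$. We work on this event.

The process $U_t=Y_t-t^\gamma/2$ starts positive. If $t<\tau$ and $U_t<0$, its conditional drift is at least $\frac14t^{\gamma-1}-\frac12((t+1)^\gamma-t^\gamma)\ge0$. Suppose that $\tau<\infty$, and let $t'<\tau$ be the last time with $U_{t'}\ge0$. Then
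\[
-\tau^\gamma/4>U_\tau\ge U_{t'+1}+N_\tau-N_{t'+1}\ge-1-\tau^\gamma/5,
\]
which is impossible for large $t_0$. So $\theta_t\to+\infty$ and $f(\theta_t)\to+\infty$. The increments of $\theta_t$ tend to zero, so the iterates pass within $o(1)$ of the peak of the $n$-th bump as $n\to\infty$. Hence $\limsup_t|f'(\theta_t)|=1$.
\end{proof}

\begin{rem}
The moment order $p$ in Assumption \ref{AV} cannot be lowered either, for a standard reason (compare \cite[Theorem 2.2]{NNNM}). Take $f(\theta)=\theta^2/2$ and $\epsilon_t=t^{-q}$ with $2<1/q<p$. Add independent symmetric noise with $\Pro(|\xi_t|>x)=x^{-1/q}$ for $x\ge1$. All moments of order below $1/q$ are finite. By Borel--Cantelli, $\epsilon_t|\xi_t|>1$ infinitely often, so $\theta_t\not\to0$.
\end{rem}

\section{Overall Conclusions}
Without hypotheses on the landscape, the critical summability exponent for SGD on $k$-smooth losses is $3-2/k$. It tends to the Robbins--Monro value $2$ as $k\downarrow2$, and to $3$ as $k\to\infty$. When the generalized critical values are controlled as in Assumption \ref{AV}, every $p>2$ is allowed and $p$ moments suffice.

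We do not settle the case $p=3-2/k$ for schedules other than power laws, nor whether $p$ moments suffice in Assumption \ref{AS}. The constant in Lemma \ref{energy} comes from a compactness argument, so the proof gives no explicit dependence on the dimension.

\appendix
\section{Supporting Lemmas}
Lemmas \ref{mart}--\ref{sa} are quoted results. The others are proved in Appendix \ref{appB}.

\begin{lem}\label{basic}
Under Assumption \ref{A1}, for all $x,w\in\R^d$,
\[
|f(x+w)-f(x)-\ip{\nabla f(x)}w|\le\tfrac L2\|w\|^2,\qquad\|\nabla f(x)\|^2\le2L(f(x)-f^*).
\]
If $f$ is also $k$-smooth and $r=\min\{k-1,2\}$, then $\|\nabla f(x+w)-\nabla f(x)-\nabla^2f(x)w\|\le C\|w\|^r$.
\end{lem}

\begin{lem}[\cite{RS,Chow}]\label{mart}
A nonnegative integrable adapted process whose conditional drifts are bounded above by a summable deterministic sequence converges almost surely to a finite limit. If $N_t$ is a square integrable real martingale starting at $0$, and $b_t>0$ is deterministic and nondecreasing, then
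\[
\Pro\Big(\sup_t|N_t|/b_t>1\Big)\le\sum_t\E(N_t-N_{t-1})^2/b_t^2 .
\]
\end{lem}

\begin{lem}[{\cite[Theorem 1.1]{FS}}]\label{select}
Let $F$ assign a nonempty compact convex subset of $\R^d$ to each point of a metric space. If the restriction of $F$ to every set of at most $2^d$ points has a $\Lambda$-Lipschitz selection, then $F$ has a $C(d)\Lambda$-Lipschitz selection.
\end{lem}

A family of sets or functions is \emph{semialgebraic} if it is semialgebraic jointly in the variables and the parameters.

\begin{lem}[\cite{BCR,vdD}]\label{sa}\mbox{}
\begin{enumerate}
\item A set defined by a first-order formula in semialgebraic data is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
\item Every semialgebraic subset of $\R^{d+1}$ is a finite union of $C^1$ cells. A cell of dimension $l$ is a submanifold that is the image of an open subset of $\R^l$ under a semialgebraic $C^1$ diffeomorphism. Its projection to the first $d$ coordinates is a $C^1$ cell $\Sigma'$. The cell is either the graph of a $C^1$ function on $\Sigma'$ or a band, which is an open subset of $\Sigma'\times\R$.
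\item For a semialgebraic family of subsets of $\R^l$, there is $N$ such that each member has at most $N$ connected components, and its boundary lies in the zero set of a nonzero polynomial of degree at most $N$.
\item For a semialgebraic family of real functions on intervals, there is $N$ such that each member is $C^1$ and monotone on each interval left after deleting at most $N$ points. Its graph lies in the zero set of a nonzero polynomial of degree at most $N$.
\end{enumerate}
\end{lem}

\begin{lem}\label{deriv}
For a semialgebraic family of real functions on bounded intervals, there is $C$ such that every member $\psi$ and every $\Lambda>0$ satisfy
\[
\operatorname{Leb}\{|\psi'|>\Lambda\}\le C\sup|\psi|/\Lambda,\qquad
\operatorname{Leb}\{|\psi'|>\Lambda|\psi|\}\le C/\Lambda .
\]
\end{lem}

Fix a sequence $\{P_n\}$ of polynomials on $\R^d$ of degree at most $m$. We say that $\xi\in\R^{d+1}$ \emph{lifts at} $Z\in\R^{d+1}$ if the following holds. For every $\eta>0$ there are $\rho,\Lambda>0$ such that, for infinitely many $n$, the set
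\[
U_n=\{x\in\R^d:\|(x,P_n(x))-Z\|\le\rho\}
\]
carries a $\Lambda$-Lipschitz map $v_n:U_n\to\R^d$ with $\|(v_n(x),\ip{v_n(x)}{\nabla P_n(x)})-\xi\|\le\eta$ for all $x\in U_n$.

\begin{lem}\label{lift}
Let $\Sigma\subset\R^{d+1}$ be a $C^1$ cell of dimension $l$. For every $Z\in\Sigma$ outside a countable union of semialgebraic sets of dimension less than $l$, the tangent space $T_Z\Sigma$ has a basis of vectors that lift at $Z$.
\end{lem}

\section{Proofs of Lemmas}\label{appB}
\subsection{The Proof of Lemma \ref{basic}}
The first inequality follows by integrating $\nabla f$ along a segment. Taking $w=-\nabla f(x)/L$ in it gives the second. For $k\le3$, the third follows by integrating the H\"older Hessian. For $k>3$, the Taylor polynomial of $\nabla^2f$ of degree $m-2$ at any point is bounded by $L+C$ on the unit ball around that point. Its coefficients are therefore uniformly bounded. So $D^3f$ is bounded, and the third inequality holds with $r=2$.\qed

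\subsection{The Proof of Lemma \ref{deriv}}
By Lemma \ref{sa}(d), $\int|\psi'|\le C\sup|\psi|$, which gives the first bound.

Up to finitely many points, the set $\{|\psi'|>\Lambda|\psi|\}$ is a union of a uniformly bounded number of intervals $I$ on which $\psi$ is $C^1$ and nonzero. On each, $\log|\psi|$ is monotone with slope greater than $\Lambda$ in absolute value. Write $\sum_{i\le N}a_i(s)\psi(s)^i=0$, where the polynomials $a_i$ have degree at most $N$ and are not all zero. Put $A_i=\sup_I|a_i|$.

Remez's inequality states that $A_i\le(4|I|/\operatorname{Leb}E)^N\sup_E|a_i|$ for every $E\subset I$ of positive measure. So on a subset of $I$ of measure at least $|I|/2$, we have $c(N)A_i\le|a_i|\le A_i$ for all $i$. At a point of this subset, the largest term $|a_i\psi^i|$ is nonzero and is at most $N$ times the second largest. Hence $\log|\psi|$ lies within $C(N)$ of one of the numbers $(j-i)^{-1}\log(A_i/A_j)$, where $i\ne j$ and $A_iA_j>0$. The slope bound now gives $|I|/2\le C/\Lambda$.\qed

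\subsection{The Proof of Lemma \ref{lift}}
The case $l=0$ is trivial. Otherwise let $\Psi:\Omega\to\Sigma$ be a parametrization as in Lemma \ref{sa}(b). Fix a coordinate vector $e$ of $\R^l$ and a rational $\eta>0$.

Let $P$ have degree at most $m$ and let $\rho>0$. Call $y\in\Omega$ \emph{$(P,\rho)$-bad} if there are points $x_1,\dots,x_{2^d}$, not necessarily distinct, with $\|(x_i,P(x_i))-\Psi(y)\|\le\rho$, for which no vectors $v_1,\dots,v_{2^d}$ satisfy
\begin{equation}\label{finite}
\|(v_i,\ip{v_i}{\nabla P(x_i)})-\partial_e\Psi(y)\|\le\eta,\qquad\|v_i-v_j\|\le\|x_i-x_j\|/\rho\qquad\text{for all }i,j.
\end{equation}
By Lemma \ref{sa}(a), the bad sets form a semialgebraic family with parameters $\rho$ and the coefficients of $P$. The witnesses $x_i$ can be chosen as semialgebraic functions of $(P,\rho,y)$.

Suppose that a segment $\{y+se:0\le s\le R\}$ is bad, with witnesses $x_i(s)$. Apply the first bound of Lemma \ref{deriv} to the coordinates of $(x_i(s),P(x_i(s)))-\Psi(y+se)$, which are bounded by $\rho$. Apply the second, with $\Lambda=1/\rho$, to the coordinates of $x_i(s)-x_j(s)$. Outside a set of $s$ of measure at most $C\rho$, the vectors $v_i=x_i'(s)$ then satisfy \eqref{finite} at $y+se$. Hence $R\le C\rho$, with $C$ independent of $P$, $\rho$ and $y$.

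Every bad point thus lies within $C\rho$ of the boundary of the bad set in $\R^l$. By Lemma \ref{sa}(c), it lies within $C\rho$ of a zero of a polynomial $Q_{P,\rho}$ of bounded degree, which we normalize to have a unit coefficient vector.

For each integer $j\ge1$, let $Q_j$ be a cluster point of $\{Q_{P_n,1/j}\}_n$. Let $Q$ be a cluster point of $\{Q_j\}$, so that $Q\ne0$. If $Q(y)\ne0$, all polynomials near $Q$ have no zero in some fixed ball around $y$. Therefore, for some large $j$ and infinitely many $n$, the point $y$ is not $(P_n,1/j)$-bad. For these $n$, with $\rho=1/j$ and $Z=\Psi(y)$, apply Lemma \ref{select} to
\[
F(x)=\{v:\|(v,\ip v{\nabla P_n(x)})-\partial_e\Psi(y)\|\le\eta\},\qquad x\in U_n .
\]
It gives the required map $v_n$, with $\Lambda=C(d)j$. It remains to discard the sets $\Psi(\Omega\cap\{Q=0\})$ for the countably many pairs $(e,\eta)$. Each is semialgebraic of dimension less than $l$.\qed

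\subsection{The Proof of Lemma \ref{energy}}
\textbf{Phase I:} (A limiting path)

Put $\kappa=2\beta-1\in(0,1)$. For a pair $(P,X)$ let
\[
K=\sup_{s<u}\ (u-s)^{-\kappa}\Big(P(X(u))-P(X(s))+\frac{\|X(u)-X(s)\|^2}{2(u-s)}\Big).
\]
This is finite because $X$ is Lipschitz. If the lemma fails, there are pairs $(P_n,X_n)$, with defects $M_n$, such that $K_n>n[M_n]_\beta^2$. Restrict $X_n$ to an interval whose endpoints give at least $K_n/2$ in the supremum.

The substitution $X\mapsto aX(b\,\cdot)$, $P\mapsto a^2bP(\cdot/a)$ multiplies both $K$ and $[M]_\beta^2$ by $a^2b^{1+\kappa}$. Using it and translations, we arrange that the interval is $[0,1]$, that $X_n(0)=0$ and $P_n(0)=0$, and that $K_n+\|X_n(1)\|^2=1$. Then $[M_n]_\beta^2\le1/n$, and $z_n=P_n\circ X_n$ satisfies
\begin{gather}
z_n(u)-z_n(s)+\frac{\|X_n(u)-X_n(s)\|^2}{2(u-s)}\le(u-s)^\kappa\qquad(s<u),\label{apriori}\\
z_n(1)+\|X_n(1)\|^2\ge\tfrac12 .\label{endpoint}
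\end{gather}
It follows that $-\frac32\le z_n\le1$ and $\|X_n(u)-X_n(s)\|^2\le7|u-s|$. Pass to a subsequence along which $X_n\to X$ uniformly and $z_n$ converges at the rationals.

A bounded function with $z(u)-z(s)\le(u-s)^\kappa$ for $s<u$ has one-sided limits everywhere, and they agree outside a countable set. This applies to the limit of $z_n$ on the rationals. At a point $u$ where its one-sided limits agree, $z_n(u)$ converges, since
\[
z_n(b)-(b-a)^\kappa\le z_n(u)\le z_n(a)+(b-a)^\kappa\qquad\text{for rational }a<u<b.
\]
After a further diagonal extraction, $z_n\to z$ everywhere, and $z$ is continuous outside a countable set. Write $Z(u)=(X(u),z(u))$. From now on, lifting refers to this subsequence of $\{P_n\}$.

\medskip\noindent\textbf{Phase II:} (The equation in directions that lift)

Suppose that $z$ is continuous at $s<1$ and that $(w,\omega)\in\R^d\times\R$ lifts at $Z(s)$. We claim that
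\begin{equation}\label{tangent}
\ip w{X(u)-X(s)}+\omega(u-s)=o\big(\|X(u)-X(s)\|+u-s\big)\qquad\text{as }u\downarrow s.
\end{equation}
Fix $\eta>0$, and take $\rho,\Lambda,v_n$ from the definition of lifting. On $[s,u]$, the function $z_n$ lies between $z_n(u)-(u-s)^\kappa$ and $z_n(s)+(u-s)^\kappa$. So for every $u$ close enough to $s$, we have $X_n([s,u])\subset U_n$ for all large $n$.

Let $Y_n=M_n-X_n$, so that $Y_n'=\nabla P_n(X_n)$. Let $I_j$ be the left Riemann sum for $\int_s^u\ip{v_n(X_n)}{dY_n}$ on the uniform partition of mesh $\tau_j=2^{-j}(u-s)$. By \eqref{apriori}, the squared increments of $X_n$ on this partition sum to at most
\[
B_j=2\tau_j|z_n(u)-z_n(s)|+2(u-s)\tau_j^\kappa .
\]
Those of $M_n$ sum to at most $(u-s)\tau_j^\kappa$, so those of $Y_n$ sum to at most $4B_j$.

The difference $I_{j+1}-I_j$ has one term for each interval of the coarser partition. That term is the inner product of the increment of $v_n(X_n)$ on the first half with the increment of $Y_n$ on the second half. By Cauchy--Schwarz, $|I_{j+1}-I_j|\le2\Lambda B_{j+1}$. Summing over $j$ gives
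\begin{multline*}
\Big|\int_s^u\ip{v_n(X_n)}{\nabla P_n(X_n)}-\ip{v_n(X_n(s))}{Y_n(u)-Y_n(s)}\Big|\\
\le C\Lambda(u-s)\big(|z_n(u)-z_n(s)|+(u-s)^\kappa\big).
\end{multline*}
The integrand is within $\eta$ of $\omega$, the vector $v_n$ is within $\eta$ of $w$, and $Y_n(u)-Y_n(s)\to-(X(u)-X(s))$. Let $n\to\infty$ through the indices for which $v_n$ exists. The left side of \eqref{tangent} is then at most
\[
\eta\big(\|X(u)-X(s)\|+u-s\big)+C\Lambda(u-s)\big(|z(u)-z(s)|+(u-s)^\kappa\big)
\]
in absolute value. The second term is $o(u-s)$ and $\eta$ is arbitrary, which proves \eqref{tangent}.

\medskip\noindent\textbf{Phase III:} (Contradiction on a cell)

Put
\[
\phi(u)=z(u)+2\ip{X(1)}{X(u)}-\big(\|X(1)\|^2+\tfrac14\big)u .
\]
Then $\phi(0)=0$, and $\phi(1)\ge\frac14$ by \eqref{endpoint}. Moreover $\phi(u)-\phi(s)\le C(u-s)^{\min\{\kappa,1/2\}}$ for $s<u$. So for each $y\in(0,\frac14)$, the time $u_y=\inf\{u:\phi(u)>y\}$ lies in $(0,1)$ and satisfies $\phi(u_y)=y$. Remove the discontinuities of $z$ from these times. What remains is an uncountable set $E$ on which $\phi$ is increasing.

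Choose a semialgebraic set $\Sigma\subset\R^{d+1}$ of least dimension for which $E'=\{u\in E:Z(u)\in\Sigma\}$ is uncountable. By Lemma \ref{sa}(b), we may take $\Sigma$ to be a cell, with projection $\Sigma'\subset\R^d$. By minimality, $Z(s)$ lies in the exceptional set of Lemma \ref{lift} for only countably many $s\in E'$. Likewise, only countably many points of $E'$ are isolated from the right. Fix $s\in E'$ of neither kind. By linearity, \eqref{tangent} holds for every vector of $T_{Z(s)}\Sigma$.

Take $s_i\downarrow s$ in $E'$ with $s_i>s$, and put $R_i=\|X(s_i)-X(s)\|+s_i-s$. Along a subsequence,
\[
\frac{X(s_i)-X(s)}{R_i}\to w\in T_{X(s)}\Sigma',\qquad\frac{s_i-s}{R_i}\to\tau\ge0,\qquad\|w\|+\tau=1 .
\]
If $\Sigma$ is a band, both $(w,0)$ and $(0,1)$ are tangent to it. Then \eqref{tangent} gives $\|w\|^2=0$ and $\tau=0$, which is impossible.

If $\Sigma$ is a graph, then $(z(s_i)-z(s))/R_i$ converges to some $\omega$ with $(w,\omega)\in T_{Z(s)}\Sigma$. Now \eqref{tangent} gives $\|w\|^2+\omega\tau=0$. Hence $\tau>0$ and $\omega=-\|w\|^2/\tau$. Since $\phi$ increases on $E$,
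\[
0\le\lim_i\frac{\phi(s_i)-\phi(s)}{R_i}=-\frac{\|w-\tau X(1)\|^2}\tau-\frac\tau4<0 .
\]
This contradiction proves the lemma.\qed

\subsection{The Proof of Lemma \ref{climb}}
Replace $f$ by $h^{-k}f(h\,\cdot)$ and $X$ by $X(T\,\cdot)/h$. This preserves the H\"older constant of $D^mf$ and turns the defect into $M^f(T\,\cdot)/h$. It therefore suffices to take $h=T=1$ and prove the bound $C(1+S)$, with $C$ depending on $f$ only through that H\"older constant.

Suppose that $0<u-s\le1$ and that $X([s,u])$ lies in the closed unit ball around $X(s)$. Let $P$ be the Taylor polynomial of $f$ of degree $m$ at $X(s)$. On that ball, $|f-P|+\|\nabla f-\nabla P\|\le C$. Hence $[M^P]_\beta\le B+C$ on $[s,u]$, and Lemma \ref{energy} gives
\[
f(X(u))-f(X(s))\le C_1-\frac{\|X(u)-X(s)\|^2}{2(u-s)}
\]
for a constant $C_1\ge1$. Cut $[0,S]$ into consecutive pieces, ending each one as soon as $X$ is at distance $1$ from its position at the start of the piece, time $1/(2C_1)$ has elapsed, or $S$ is reached. There are finitely many pieces because $X$ is Lipschitz. Those of the first kind contribute at most $0$. There are at most $1+2C_1S$ others, and each contributes at most $C_1$.\qed

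\subsection{The Proof of Lemma \ref{block}}\label{pblock}
Drop the index $j$ from $x_j,\Gamma_j,W_j,\zeta_j$. All time indices lie in the block, and $\E,\Pro$ are conditional on $\mathscr F_{t_j-1}$. Write $y_t=\theta_t-w_t$ for the points on the flow line. They are $\mathscr F_{t_j-1}$-measurable.

\medskip\noindent\emph{Item (a).} Gr\"onwall's inequality gives $e^{-2L}\Gamma\le\|\nabla f(\Phi_u(x))\|\le e^{2L}\Gamma$ for $0\le u\le2$. So the flow lowers $f$ by between $c\Gamma^2$ and $C\Gamma^2$ over the block. Also $|f(\theta_t)-f(y_t)|\le e^{2L}\Gamma W+LW^2/2$. Both inequalities follow by the AM--GM inequality.

\medskip\noindent\emph{Item (b).} Let $N_t=\sum_{s<t}\epsilon_s(g_s-\nabla f(\theta_s))$ and $N^*=\max_t\|N_t\|$. Since $y_{t+1}=y_t-\epsilon_t\nabla f(y_t)+O(\epsilon_t^2\Gamma)$,
\begin{equation}\label{error}
w_t=-N_t-\sum_{s<t}\epsilon_s\big(\nabla f(y_s+w_s)-\nabla f(y_s)\big)+O(\delta\Gamma).
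\end{equation}
The discrete Gr\"onwall inequality gives, for some $C_1\ge1$,
\begin{equation}\label{gron}
\|w_t\|\le C_1\Big(\max_{s\le t}\|N_s\|+\delta\Gamma\Big),\qquad\|\nabla f(\theta_t)\|\le C(\Gamma+N^*).
\end{equation}
By Doob's inequality and Assumption \ref{A2}, $\E(N^*)^2\le C\delta(1+\Gamma^2+\E(N^*)^2)$. For small $\delta$ the last term can be absorbed, and (b) follows from \eqref{gron}.

\medskip\noindent\emph{Item (c).} Let $\Gamma\le\eta_0$. Since $r\le2$, item (b) gives $\E W^r\le C\delta^{r/2}$. Taking expectations in \eqref{error} and using Lemma \ref{basic}, we get
\[
\|\E w_t\|\le L\sum_{s<t}\epsilon_s\|\E w_s\|+C\delta^{r/2}.
\]
Gr\"onwall's inequality yields $\|\E\zeta\|\le C\delta^{r/2}$.

For the tail bound, put $p'=2p-2$ and $\lambda'=\lambda/(2C_1)$. Let $\tau$ be the first index in the block with $\|N_t\|>\lambda'$, with $\tau=\infty$ if there is none, and let $A=\{\tau<\infty\}$. For small $\delta$ and $t<\tau$, \eqref{gron} gives $\|w_t\|\le\lambda$, and hence $\|\nabla f(\theta_t)\|\le\eta/2+L\lambda<\eta$. Thus $\{W>\lambda\}\subset A$. By Assumption \ref{AS}(b), the increments $V_t$ of the stopped martingale $N_{t\wedge\tau}$ satisfy
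\[
\sum_t\E_t\|V_t\|^2\le C\delta,\qquad\sum_t\E\|V_t\|^{p'}\le C\delta^{p'-1}.
\]

We bound $\Pro(A)$ by successive stopping, as in \cite{HJ}. Fix an integer $J$ with $2\nu J\ge p'-1$, and let $b=\lambda'/(2J)$. Mark the starting time, and then each first time at which the stopped martingale is at distance at least $b$ from its value at the previous mark. If all $\|V_t\|\le b$, each such displacement is less than $2b$, so $A$ requires at least $J$ of them. By Doob's inequality, each further displacement has conditional probability at most $C\delta/b^2\le C\delta^{2\nu}$. Therefore
\[
\Pro(A)\le\sum_t\Pro(\|V_t\|>b)+C\delta^{2\nu J}\le C\delta^{p'-1}\lambda^{-p'}.
\]
Since $\|N_\tau\|\le\lambda+\|V_{\tau-1}\|$ on $A$,
\[
\E[\|N_\tau\|^2;A]\le4\lambda^2\Pro(A)+4\sum_t\E[\|V_t\|^2;\|V_t\|>\lambda]\le C\delta^{p'-1}\lambda^{2-p'}.
\]

Finally, on the event $\{\tau=t\}\in\mathscr F_{t-1}$, Doob's inequality after time $t$ and \eqref{gron} give
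\[
\E_t(N^*)^2\le2\|N_t\|^2+C\delta\big(1+\E_t(N^*)^2\big).
\]
On this event $\delta\le C\|N_t\|^2$, so $\E_t(N^*)^2\le C\|N_t\|^2$ for small $\delta$. Also $W\le CN^*$ on $A$. Summing over $t$, we conclude that
\[
\E[W^2;W>\lambda]\le C\delta^{p'-1}\lambda^{2-p'}=C\delta^{p-1+2\nu(p-2)},
\]
which is the second bound in (c).\qed

\end{document}
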